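# Can Adaptive Conformal Intervals Be Both Locally Valid and Calibrated in Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive conformal regression is commonly judged by its coverage conditional on the input and its coverage conditional on the interval size. After averaging over calibration data, either criterion can be met by intervals that are far from ideal. We show that the two together force exact coverage at almost every input and for almost every calibration set. We then determine how stable this implication is. If both criteria hold up to an error $\varepsilon$ and the score-input mutual information is at most $I$, the worst possible mean error of calibration-conditional local coverage has order

$$\min\Big\{1,\ \varepsilon+\frac{I}{\log(1+I^{3/4}\varepsilon^{-1/2})}\Big\},$$

and is asymptotic to $I/(2\log(1/\varepsilon))$ as $\varepsilon\to0$. No density bound is assumed. As a consequence, in Hölder scale families, meeting both criteria costs the full nonparametric estimation rate, although each alone can be met faster. Jackknife+ rescaled scores attain the optimal rate with a growing number of neighbours. With a fixed number, they meet the first criterion asymptotically and fail the second.

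## 1 Introduction

Conformal prediction (CP) [2] turns a trained regression model into prediction intervals (PI) with finite-sample marginal coverage. Coverage conditional on the input cannot be guaranteed by informative intervals without assumptions [3, 4]. Many methods approach it by letting the interval size vary with the input [5, 7, 8].

Deutschmann, Rigotti and Rodríguez Martínez [1] divide each absolute error by a local mean of calibration errors, and use the Jackknife+ [6] to keep a marginal guarantee. They set two goals for adaptive intervals. The first, input-space strong conditional coverage (ISCC), asks for coverage on every measurable set of inputs, marginalized over the calibration data. The second asks that the interval size equal twice the $(1-\alpha)$-quantile of the error given that size. Their metric $R^2_{\rm SQI}$ measures this relation, which we call *size calibration*.

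Neither goal alone ensures that a deployed predictor covers correctly at a given input. Constant-size split-conformal intervals are nearly size-calibrated. Intervals that are randomly too wide or too narrow can satisfy ISCC, because their errors cancel across calibration sets. We will see that the default ten-neighbour method of [1] is of the second kind.

We therefore ask: **which predictors meet both goals, and what does it cost to meet them approximately?** Only predictors with oracle coverage meet both exactly. The approximate problem is governed by a third object from [1], the mutual information (MI) between the score and the input.

### 1.1 Contributions

- We show that ISCC and size calibration together imply exact coverage conditional on both the input and the calibration set (Proposition 1).
- Our main result is a quantitative version depending only on the MI. It is sharp up to constants in every regime, and has the exact leading constant as the errors vanish (Theorems 2 and 3).
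- We determine the minimax rate for meeting both goals in Hölder scale families, and show that Jackknife+ rescaled scores attain it (Theorem 5).
- We compute the limiting errors of the fixed-neighbour method in closed form for Laplace noise (Section 4).

### 1.2 Related Work

**Input-conditional coverage.** Recent work makes scores approximately independent of the input [9, 10], or bounds the conditional miscoverage of particular constructions under regularity assumptions [11, 12]. For a fixed score with a global threshold, [1] bounds the ISCC error through the MI. Our bounds apply to arbitrary thresholds depending on the input and the data, and control coverage given the calibration set.

**Size-conditional coverage.** Size-stratified coverage [13] and the orthogonality criterion of [14] are used as necessary conditions for conditional coverage. Multivalid prediction [15] enforces coverage given the threshold within prescribed groups. We prove a converse: size calibration is exactly what ISCC lacks. Our size error is a coverage analogue of the cutoff calibration error of [16].

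**Calibration combined with unbiasedness.** The closest ideas come from outside CP. A square-integrable estimator that is both unbiased and a posterior mean must be exact [17]; see [18] for general losses. Similarly, calibration together with multiaccuracy implies loss minimization [19]. Proposition 1 is a quantile version of this principle. Combined with pinball-loss estimates as in [15], the principle gives a square-root bound for bounded scores with bounded conditional densities, shown in (1) below. To our knowledge, the sharp bound without these assumptions and the joint minimax rate are new.

### 1.3 Definitions

Fix a trained model $\mu$ and a risk $\alpha\in(0,1)$. Write $\gamma=1-\alpha$ and $\eta=\min(\alpha,1-\alpha)$. The test point $(X,y)$ has its input in a standard Borel space and has score $s=|y-\mu(X)|$.

Let $P_x$ and $F_x$ be the law and distribution function of $s$ given $X=x$, and let $\bar P$ and $\bar F$ be their marginal versions. **We assume throughout that each $F_x$ is continuous.** The oracle threshold is $q(x)=\min\{t:F_x(t)=\gamma\}$. Logarithms are natural, and

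$$\mathrm{MI}(X,s)=\mathbb E\,D_{\rm KL}(P_X\,\|\,\bar P).$$

This is the MI of the raw score, so it measures the heteroscedasticity of the problem and does not depend on the PI method.

The calibration set $\mathcal C_N$ consists of $N$ independent copies of the test point, independent of it, and any auxiliary randomness. A *predictor* is a measurable threshold $T=T(\mathcal C_N,X)\in[0,\infty]$. It outputs the interval $\mu(X)\pm T$, which has size $2T$ and covers $y$ when $s\le T$.

## 2 Local Coverage and Size Calibration

The results of this section hold for every predictor. All proofs are in the Supplementary Material.

### 2.1 Exact Compatibility

The coverage excess at a given input, for a given calibration set, is

$$\xi=\mathbb P(s\le T\mid X,\mathcal C_N)-\gamma=F_X(T)-\gamma .$$

**Definition 1 (Coverage errors).** *The input error, size error and realized local error are*

$$\delta_X=\sup_{\omega}\big|\mathbb E[\xi\,\mathbf 1\{X\in\omega\}]\big|,\qquad \delta_S=\sup_{A}\big|\mathbb E[\xi\,\mathbf 1\{T\in A\}]\big|,\qquad \Delta=\mathbb E|\xi|,$$

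*where $\omega$ ranges over measurable sets of inputs and $A$ over subintervals of $[0,\infty]$.*

Thus $\delta_X$ is the largest value of $\mathbb P(X\in\omega)\,|\mathbb P(s\le T\mid X\in\omega)-\gamma|$, and $\delta_S$ is its analogue for ranges of sizes. Both allow cancellation between calibration sets, and both are at most $\Delta$. ISCC states that $\mathbb E[\xi\mid X]\ge0$. Size calibration states that $\mathbb E[\xi\mid T]=0$.

**Proposition 1 (The two goals force oracle coverage).** *Fix the data distribution.*

1. *A sequence of predictors has $\Delta\to0$ if and only if $\delta_X\to0$ and $\delta_S\to0$.*
2. *A predictor satisfying ISCC and size calibration has $F_X(T)=\gamma$ almost surely. If the conditional quantiles are unique, then $T=q(X)$ almost surely.*

The reason is that errors cannot cancel in both ways at once. Any departure of $T$ from $q(X)$ moves size and coverage in the same direction. Subtracting an input-conditional constraint from a size-conditional one leaves only nonnegative terms.

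### 2.2 A Sharp Mutual Information Bound

If scores lie in $[0,1]$ and all conditional densities are at most $D$, the same argument gives

$$\Delta\le\sqrt{D\,(\delta_X+\delta_S)}. \tag{1}$$

This bound depends on the parametrization of the score, and does not improve when the problem is nearly homoscedastic. The next theorem removes both defects.

**Theorem 2 (Bound on realized local coverage).** *Suppose $\mathrm{MI}(X,s)\le I$ and $\delta_X+\delta_S\le\varepsilon$, where $I,\varepsilon\in(0,\infty)$. Then*

$$\Delta\le2\delta_S+\frac{13\,I}{\log\big(1+I^{3/4}\varepsilon^{-1/2}\big)}. \tag{2}$$

*Moreover, for every $\lambda>e$,*

$$\Delta\le2\delta_X+\sqrt{\lambda\varepsilon}+\frac{I}{2(\log\lambda-1)}. \tag{3}$$

Let $\Phi_\alpha(\varepsilon,I)$ be the supremum of $\Delta$ over all distributions and predictors satisfying the hypotheses of Theorem 2, for any fixed $N\ge1$.

**Theorem 3 (Sharpness).** *For all $\varepsilon\in(0,1]$ and $I>0$,*

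$$\frac{\eta}{20}\,\varphi\le\Phi_\alpha(\varepsilon,I)\le13\,\varphi,\qquad\text{where }\ \varphi=\min\Big\{1,\ \varepsilon+\frac{I}{\log(1+I^{3/4}\varepsilon^{-1/2})}\Big\}.$$

*For fixed $I$ and $\alpha$,*

$$\lim_{\varepsilon\to0}\ \Phi_\alpha(\varepsilon,I)\,\log(1/\varepsilon)=I/2 .$$

The lower bounds use predictors that satisfy ISCC exactly. They remain valid if the size error is measured conditionally on the calibration set and over all Borel sets of sizes.

For $I\le1$, the theorem describes three regimes.

| Accuracy of the two goals | Order of the worst realized local error |
|---|---|
| $\varepsilon\ge I^{1/2}$ | $\varepsilon$ |
| $I^{3/2}\le\varepsilon\le I^{1/2}$ | $\varepsilon^{1/2}I^{1/4}$ |
| $\varepsilon\le I^{3/2}$ | $I/\log(2I^{3/2}/\varepsilon)$ |

For large $I$, the two errors must be exponentially small in $I$ before they force $\Delta$ to be small. In particular, the convergence in Proposition 1 is not uniform over distributions.

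## 3 Theoretical Results: Rescaled Scores in Scale Families

We now turn to the setting for which mean rescaling was designed:

$$X\sim\mathrm U([0,1]^d),\qquad s=e^{\theta(X)}\zeta,\qquad \zeta\perp X. \tag{4}$$

The log-scale $\theta$ lies in the class $\Theta$ of functions with $|\theta(x)-\theta(x')|\le\Lambda\|x-x'\|^\beta$, where $\beta\in(0,1]$ and $\Lambda>0$. We make three assumptions on the noise, all satisfied by Gaussian and Laplace regression errors:

- $\mathbb E\zeta=1$ and $\operatorname{Var}\zeta<\infty$.
- The distribution function $H$ of $\log\zeta$ has a bounded, continuous, positive density on $\mathbb R$.
- $D_{\rm KL}(\log\zeta+t\,\|\,\log\zeta)\le Ct^2$ for $|t|\le1$.

Constants $c,C>0$ depend only on $\alpha,d,\beta,\Lambda$ and the noise law, and may change between lines.

### 3.1 Nearest-Neighbour Rescaling

Let $\hat s_{-i}(x)$ be the mean score of the $k$ calibration points nearest to $x$, with point $i$ left out. Put $\sigma_i=s_i/\hat s_{-i}(X_i)$ and $Q=\lceil\gamma(N+1)\rceil$. The Jackknife+ rescaled predictor of [1] is

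$$T=\text{the $Q$-th smallest of }\ \hat s_{-i}(X)\,\sigma_i,\quad i=1,\dots,N. \tag{5}$$

Let $M$ be the mean of $k$ independent copies of $\zeta$. Define $t_k$ and $c_k$ by

$$\mathbb E\,H(t_k+\log M)=\gamma,\qquad c_k=\mathbb E\,\big|H(t_k+\log M)-\gamma\big| .$$

**Proposition 4 (Errors of Jackknife+ rescaling).** *Let $1\le k\le\eta N/4$ and $\rho=(k/N)^{\beta/d}+k^{1/4}N^{-1/2}$. For every $\theta\in\Theta$, the predictor (5) satisfies*

$$\delta_X\le C\rho,\qquad|\Delta-c_k|\le C\rho,\qquad 0<c_k\le Ck^{-1/2}.$$

As in Student's statistic, the unknown scale cancels from the rescaled score even when it is estimated inconsistently. With fixed $k$, the input error therefore vanishes while the realized local error does not. By Proposition 1, the size error then stays bounded away from zero for every $\theta\in\Theta$.

### 3.2 The Cost of Meeting Both Goals

Each goal alone is cheap. Fixed $k$ gives $\delta_X=O(N^{-\beta/d}+N^{-1/2})$. Ordinary split CP gives $\delta_S\le\mathbb E|\bar F(T)-\gamma|=O(N^{-1/2})$, since $\bar F(T)$ has law $\mathrm{Beta}(Q,N+1-Q)$. Both rates are faster than the joint rate.

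**Theorem 5 (Joint minimax rate).** *In model (4), for all sufficiently large $N$,*

$$c\,N^{-\beta/(2\beta+d)}\le\inf_T\sup_{\theta\in\Theta}(\delta_X+\delta_S)\le2\inf_T\sup_{\theta\in\Theta}\Delta\le C\,N^{-\beta/(2\beta+d)} .$$

*The infima range over all predictors, including randomized ones that know the noise law. The upper bound is attained by (5) with $k=\lceil N^{2\beta/(2\beta+d)}\rceil$.*

The lower bound uses the factor $I^{1/4}$ from the middle regime above. Inequality (1) would give only the square of this rate.

Conservative intervals pay the same cost. If coverage is at least $\gamma$ given the input and also given the size, then $\delta_X=\delta_S=\mathbb E\xi$. A predictor with both one-sided guarantees throughout $\Theta$ must therefore overcover marginally by at least $cN^{-\beta/(2\beta+d)}$ for some $\theta$. Split CP overcovers by at most $1/(N+1)$.

## 4 Exact Evaluation

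For Laplace errors, $\zeta$ is exponential and the limits as $N\to\infty$ at fixed $k$ are explicit. The errors of (5) converge to those of

$$T^\circ=k(\alpha^{-1/k}-1)\,e^{\theta(X)}M,$$

where $M$ is independent of $X$ and is Gamma distributed with shape and rate $k$. Section S.6 shows that this predictor has $\delta_X=0$ and

$$\delta_S=\alpha\sup_{t>0}\mathbb P\big(t\le T^\circ<\alpha^{-1/k}t\big),\qquad \Delta=2\alpha\sup_{t>0}\mathbb P\big(t\le M<\alpha^{-1/k}t\big). \tag{6}$$

### 4.1 The Default Configuration

Take $k=10$ and $\alpha=0.05$, as in [1]. ISCC is exact in the limit, but $\Delta\approx0.036$. On average, about 13% of inputs have a realized miscoverage above 10%. These values do not depend on $\theta$.

The size error does depend on $\theta$. It is $\Delta/2\approx0.018$ when the scale is constant. If $\theta(X)$ is uniform on an interval of length $R\ge1$, then

$$\delta_S\le\frac{\alpha\log(1/\alpha)}{kR},\qquad \mathrm{MI}(X,s)\le\log R+O(1). \tag{7}$$

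When the scale spans a factor of 100, this gives $\delta_S\le0.0033$. Heteroscedasticity thus hides the defect without reducing it. By (7), the exponential dependence on the MI in Theorem 3 is needed even for this method.

### 4.2 Rank-Based Metrics

The metric $\tau_{\rm SQI}$ of [1] is the Kendall correlation between size bins and their conditional score quantiles. For $T^\circ$, its population value is $1$ for every $k$, including $k=1$, whenever $\theta(X)$ is nonconstant. It therefore cannot replace size calibration in Proposition 1.

## 5 Limitations and Risks

**Nested intervals.** Our results use the fixed centre $\mu(X)$, and fail for moving centres. Take two equally likely inputs. Both put label mass $\gamma-m$ on $[1,2]$ and $\alpha-m$ on $[3,4]$, where $0<m\le\eta$. The remaining $2m$ is on $[0,1]$ for one input and on $[2,3]$ for the other. Predict $[0,2]$ or $[1,3]$ by a fair coin. Coverage is exact given the input and given the interval, yet the realized coverage is always $\gamma\pm m$.

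**Constants and scope.** The constant 13 is not optimized, and the finite-$\varepsilon$ bounds of Theorem 3 match only up to a factor depending on $\alpha$. Section 3 assumes a uniform design and $\beta\le1$. We report no experiments: the numbers in Section 4 are evaluations of formulas.

**Risks.** Theorem 2 is not a certificate computable from data alone. The size error can be estimated, but bounding $\delta_X$ and the MI generally requires assumptions. The proof of (2) uses $\delta_X$ only on the sets $\{x:q(x)\ge t\}$, which helps when $q$ is known to be monotone in some feature. Finally, $\Delta$ is an average and does not protect every input.

## 6 Conclusions

Input-conditional coverage and size calibration are each weak requirements once calibration data are averaged out. Together they are equivalent to realized local coverage, and the score-input mutual information determines the sharp quantitative form of this equivalence. For rescaled scores in a scale family, a fixed neighbourhood suffices for the first requirement. Meeting both requires the neighbourhood to grow, and no other predictor achieves a better joint rate.

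## References

[1] N. Deutschmann, M. Rigotti, M. Rodríguez Martínez. Adaptive conformal regression with Jackknife+ rescaled scores. arXiv:2305.19901, 2023.

[2] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[3] V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

[4] J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.

[5] J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani, L. Wasserman. Distribution-free predictive inference for regression. *JASA*, 2018.

[6] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 2021.

[7] L. Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika*, 2023.

[8] R. Hore, R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. arXiv:2310.07850.

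[9] V. Plassier et al. Rectifying conformity scores for better conditional coverage. arXiv:2502.16336, 2025.

[10] F. Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852, 2026.

[11] Y. Min, L. Peng, C. Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.

[12] A. Conrad, R. Isaev, D. Belomestny, E. Moulines, S. Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

[13] A. Angelopoulos, S. Bates, J. Malik, M. Jordan. Uncertainty sets for image classifiers using conformal prediction. *ICLR*, 2021.

[14] S. Feldman, S. Bates, Y. Romano. Improving conditional coverage via orthogonal quantile regression. *NeurIPS*, 2021.

[15] C. Jung, G. Noarov, R. Ramalingam, A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.

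[16] R. Rossellini, J. Soloff, R. F. Barber, Z. Ren, R. Willett. Can a calibration metric be both testable and actionable? *COLT*, 2025.

[17] D. Blackwell, M. Girshick. *Theory of Games and Statistical Decisions*. Wiley, 1954.

[18] S. Noorbaloochi, G. Meeden. Unbiasedness as the dual of being Bayes. *JASA*, 1983.

[19] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[20] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

---

# Supplementary Material

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$ [21]. We also use the bound $\mathrm{MI}(X,s)\le\mathbb E\,D_{\rm KL}(P_X\|P^\circ)$, valid for any law $P^\circ$.

## S.1 The Crossing Identity

Define the random interval between the predicted and oracle thresholds, and its conditional and marginal masses:

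$$J=\big(\min(T,q(X)),\ \max(T,q(X))\big],\qquad u=P_X(J)=|\xi|,\qquad v=\bar P(J).$$

**Lemma S.1 (Crossing identity).** *For every $t\ge0$,*

$$\mathbb E[u\,\mathbf 1\{t\in J\}]=\mathbb E[\xi\,\mathbf 1\{T\ge t\}]-\mathbb E[\xi\,\mathbf 1\{q(X)\ge t\}].$$

*Consequently, for every finite measure $\nu$ on $[0,\infty)$,*

$$\mathbb E[u\,\nu(J)]\le(\delta_X+\delta_S)\,\nu([0,\infty)). \tag{S.1}$$

*Proof.* The difference $\mathbf 1\{T\ge t\}-\mathbf 1\{q(X)\ge t\}$ equals $1$ when $q(X)<t\le T$, in which case $\xi\ge0$. It equals $-1$ when $T<t\le q(X)$, in which case $\xi\le0$. Otherwise it is zero. This proves the identity. Its right side is at most $\delta_S+\delta_X$, and integrating against $\nu$ gives (S.1). ∎

Taking $\nu$ to be $D$ times Lebesgue measure on $[0,1]$ gives (1), since then $\nu(J)\ge u$.

*Proof of Proposition 1.* Take $\nu(dt)=e^{-t}dt$. For $a>0$, let $w_a(x)$ be the infimum of $\nu(A)$ over intervals $A$ with $P_x(A)>a$. The function $F_x$ is uniformly continuous in the coordinate $1-e^{-t}\in[0,1]$, so $w_a(x)>0$. For any $w>0$, (S.1) gives

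$$\Delta\le a+\mathbb P(w_a(X)<w)+(\delta_X+\delta_S)/w .$$

Let $\delta_X+\delta_S\to0$, then $w\to0$, then $a\to0$. This proves one direction of part 1. The other follows from $\delta_X,\delta_S\le\Delta$.

For part 2, size calibration gives $\delta_S=0$ and $\mathbb E\xi=0$. ISCC then forces $\mathbb E[\xi\mid X]=0$, so $\delta_X=0$. Part 1 gives $\Delta=0$. ∎

## S.2 Proof of the Mutual Information Bounds

The proof of (2) has three steps.

- The size error controls every case except that in which $T$ lies between the oracle threshold and the marginal quantile.
- In that case, the crossing identity bounds the mean of $\sqrt{uv}$.
- The mutual information prevents $u$ from being much larger than $\sqrt{uv}$.

Write $\ell_x=dP_x/d\bar P$, which exists for almost every $x$, and

$$I_x=D_{\rm KL}(P_x\|\bar P)=\int(\ell_x\log\ell_x-\ell_x+1)\,d\bar P. \tag{S.2}$$

The integrand is nonnegative and convex in $\ell_x$, and $\mathbb E I_X\le I$.

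### S.2.1 Reduction to intermediate thresholds

Put $a=\bar F(T)-\gamma$ and $b=\bar F(q(X))-\gamma$, so that $v=|a-b|$. Define

$$\mathcal B=\{\xi>0,\ a\le0\}\cup\{\xi<0,\ a>0\},\qquad m=\mathbb E[u\mathbf 1_{\mathcal B}].$$

Pointwise, $|\xi|=\xi\mathbf 1\{a>0\}-\xi\mathbf 1\{a\le0\}+2u\mathbf 1_{\mathcal B}$. Each of the events $\{a>0\}$ and $\{a\le0\}$ says that $T$ lies in a fixed interval. Hence

$$\Delta\le2\delta_S+2m. \tag{S.3}$$

If $\xi>0$, then $T>q(X)$ and $b\le a$. If $\xi<0$, then $a\le b$. On $\mathcal B$ we therefore have either $b\le a\le0$ or $0<a\le b$.

### S.2.2 Bounding the geometric mean

Let $B=\sqrt{I/2}$. Since $b=\bar F(q(X))-F_X(q(X))$, Pinsker's inequality gives $\mathbb Eb^2\le B^2$.

Set $\phi(z)=z/(B+|z|)$, and let $\nu$ be the Stieltjes measure of $t\mapsto\phi(\bar F(t)-\gamma)$. Its total mass is at most 2. On $\mathcal B$,

$$\nu(J)=|\phi(a)-\phi(b)|=\frac{Bv}{(B+|a|)(B+|b|)}\ge\frac{Bv}{(B+|b|)^2}.$$

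By (S.1), $\mathbb E[\mathbf 1_{\mathcal B}\,uv/(B+|b|)^2]\le2\varepsilon/B$. Also $\mathbb E(B+|b|)^2\le4B^2$. The Cauchy–Schwarz inequality yields

$$\mathbb E[\mathbf 1_{\mathcal B}\sqrt{uv}]\le\sqrt{8\varepsilon B}=2^{5/4}\varepsilon^{1/2}I^{1/4}=:G. \tag{S.4}$$

### S.2.3 From the geometric mean to coverage

We may assume $m>0$. Restrict (S.2) to $J$ and apply Jensen's inequality to get $I_X\ge u\log(u/v)-u+v$. In particular, $v>0$ almost surely on $\mathcal B$. The log-sum inequality and (S.4) give

$$I\ge2\,\mathbb E\Big[\mathbf 1_{\mathcal B}\,u\log\frac{u}{\sqrt{uv}}\Big]-m\ge2m\log\frac mG-m .$$

Put $z=m/G$ and $w=I/G$. We claim that $z\le e\,w/\log(1+w)$. For $z\le e$, this follows from $\log(1+w)\le w$. For $z>e$, the last display gives $w\ge z\log z$. The function $w/\log(1+w)$ is increasing and $1+z\log z\le z^2$, so $w/\log(1+w)\ge z/2$. This proves the claim.

With $Y=I^{3/4}\varepsilon^{-1/2}$ we have $w=2^{-5/4}Y$. By concavity, $\log(1+w)\ge2^{-5/4}\log(1+Y)$. Therefore

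$$2m\le\frac{2^{9/4}e\,I}{\log(1+Y)}\le\frac{13\,I}{\log(1+Y)}.$$

Together with (S.3), this proves (2). ∎

### S.2.4 The bound with the exact constant

Split $P_x$ into its restrictions to $\{\ell_x>\lambda\}$ and $\{\ell_x\le\lambda\}$, with distribution functions $F^{(1)}_x$ and $F^{(2)}_x$. Then $\xi=\xi_1+\xi_2$, where $\xi_j=F^{(j)}_X(T)-F^{(j)}_X(q(X))$.

Given $X$, the variable $\xi_1$ lies in an interval of length $P_X(\ell_X>\lambda)$. By (S.2), this length is at most $I_X/(\log\lambda-1)$. A variable confined to an interval has standard deviation at most half its length, so

$$\mathbb E\big|\xi_1-\mathbb E[\xi_1\mid X]\big|\le\frac{I}{2(\log\lambda-1)}.$$

Next, $|\xi_2|\le\min(u,\lambda v)$. Applying (S.1) with $\nu=\bar P$ gives $\mathbb E\xi_2^2\le\lambda\,\mathbb E[uv]\le\lambda\varepsilon$. Hence $\mathbb E|\xi_2-\mathbb E[\xi_2\mid X]|\le\sqrt{\lambda\varepsilon}$.

Finally, $\mathbb E|\mathbb E[\xi\mid X]|\le2\delta_X$. Adding the three bounds proves (3). ∎

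## S.3 Proof of Sharpness

The upper bound $\Phi_\alpha\le13\varphi$ follows from (2) and $\Delta\le1$. Taking $\lambda=1/(\varepsilon\log^4(1/\varepsilon))$ in (3) gives $\limsup_{\varepsilon\to0}\Phi_\alpha\log(1/\varepsilon)\le I/2$. One construction gives all the lower bounds.

### S.3.1 The construction

Fix an integer $L\ge1$ and numbers $m,B\in[0,\eta/4]$. Let $X=(j,\chi)$ be uniform on $\{1,\dots,L\}\times\{0,1\}$. Given $X$, the score is uniform within each cell $[i,i+1)$, and the cells have the following masses.

| Cell | Mass |
|---|---|
| $i=0$ | $\gamma-m-(j-1)B/L$ |
| $i=j$ | $2m$ |
| $1\le i\le L$, $i\ne j$ | $B/L$ |
| $i=L+1$ | $\alpha-m-(L-j)B/L$ |

Then $F_X(j)=\gamma-m$ and $F_X(j+1)=\gamma+m$. Let $\chi_1$ be the bit of the first calibration input. Set $T=j$ if $\chi=\chi_1$, and $T=j+1$ otherwise.

Given $X$, the excess $\xi$ is $\pm m$ with equal probability. The same holds given $T=t$ for $2\le t\le L$, even conditionally on $\mathcal C_N$. The sizes $T=1$ and $T=L+1$ each have probability $1/(2L)$, with excesses $-m$ and $m$. Thus

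$$\delta_X=0,\qquad\delta_S=\frac m{2L},\qquad\Delta=m .$$

If $B=0$, direct computation gives $\mathrm{MI}(X,s)=2m\log L$.

If $0<B\le2mL$, compare with the law $P^\circ$ that is uniform within cells, with mass $B/L$ on each inner cell and masses $\gamma-B/2$ and $\alpha-B/2$ on the outer cells. A cell with masses $p$ and $p^\circ$ contributes $p\log(p/p^\circ)-p+p^\circ$ to the divergence. For each outer cell this is at most $(p-p^\circ)^2/p^\circ\le2(m+B)^2/\eta$. Among the inner cells only $j$ contributes, and there $p\ge p^\circ$. Hence

$$\mathrm{MI}(X,s)\le2m\log\frac{2mL}{B}+\frac{4(m+B)^2}{\eta}. \tag{S.5}$$

### S.3.2 Choice of parameters

*The exact constant.* Take $B=0$, $L=\lceil1/\varepsilon\rceil$ and $m=I/(2\log L)$. This is admissible for small $\varepsilon$, and gives $\liminf_{\varepsilon\to0}\Phi_\alpha\log(1/\varepsilon)\ge I/2$.

*The linear term.* Taking $B=0$, $L=1$ and $m=\eta\varepsilon/4$ gives $\Phi_\alpha\ge\eta\varepsilon/4$.

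*The information term.* Put $Y=I^{3/4}\varepsilon^{-1/2}$ and $\Psi=\min\{1,I/\log(1+Y)\}$. We show that $\Phi_\alpha\ge\eta\Psi/16$.

If $\varepsilon>\sqrt I$, then $Y<1$ and $\Psi\le2I/Y\le2\varepsilon$, so the linear term suffices.

Suppose now that $\varepsilon\le\sqrt I$, and let $r=\min(1,\sqrt I)$. Then $\Psi\le2r$, because $Y\ge\sqrt I$. Choose

$$m=\frac{\eta\Psi}{16},\qquad L=\Big\lceil\frac m\varepsilon\Big\rceil,\qquad B_0=\frac{\eta r}4,\qquad B=\min(B_0,2mL).$$

We have $\delta_S\le\varepsilon$ and $m\le B_0/2$. The second term of (S.5) is at most $9B_0^2/\eta\le9I/32$.

The first term of (S.5) vanishes if $2mL\le B_0$. Otherwise $L\ge2$, so $L\le2m/\varepsilon$ and

$$\frac{2mL}{B}\le\frac{4m^2}{\varepsilon B_0}\le\frac{\Psi^2}{\varepsilon r}\le(1+Y)^2 .$$

For $I\le1$, the last step uses $\Psi^2/(\varepsilon r)\le Y^2/\log^2(1+Y)$ and $\log(1+Y)\ge Y/(1+Y)$. For $I>1$, it uses $\Psi^2/\varepsilon\le1/\varepsilon\le Y^2$. The first term is therefore at most $4m\log(1+Y)\le I/8$. Thus $\mathrm{MI}(X,s)\le I$ and $\Phi_\alpha\ge m$.

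Combining the last two bounds gives $\varphi\le\varepsilon+\Psi\le20\,\Phi_\alpha/\eta$. This proves Theorem 3. ∎

## S.4 Analysis of Jackknife+ Rescaling

We use one geometric fact.

**Stone's lemma** [20, Corollary 11.1]. *For independent points with a common density on $\mathbb R^d$, almost surely each point is among the $k$ nearest neighbours of at most $C_dk$ others, where $C_d$ depends only on $d$.*

*Proof of Proposition 4.* Let $G_k(t)=\mathbb EH(t+\log M)$. Since $\min(1,|\log z|)\le2|z-1|$ and $H$ is Lipschitz,

$$\sup_t\mathbb E|H(t+\log M)-H(t)|\le Ck^{-1/2}. \tag{S.6}$$

This gives $c_k\le Ck^{-1/2}$. Also $c_k>0$, because $H$ is strictly increasing and $M$ is nondegenerate.

The laws of $\log M$ form a tight family as $k$ varies. So the $t_k$ are bounded, and $G_k'\ge c$ on $[t_k-1,t_k+1]$ uniformly in $k$.

*Neighbourhood radii.* Put $\kappa=(k/N)^{\beta/d}$, so that $\kappa\ge k/N$. Let $r_i$ be the distance from $X_i$ to its $k$-th neighbour. The ball of this radius has probability at least $cr_i^d$, and that probability has law $\mathrm{Beta}(k,N-k)$. Hence $\mathbb Er_i^{2d}\le C(k/N)^2$, and Jensen's inequality gives $\mathbb Er_i^{2\beta}\le C\kappa^2$. The same bound holds for the radius $r_0$ at the test input.

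*Bias of the empirical distribution.* Let $\mathcal X=(X_1,\dots,X_N)$, and let $M_i$ be the mean of the $\zeta_j$ over the neighbours of $i$. Then

$$\log\sigma_i=\log\zeta_i-D_i,\qquad|D_i-\log M_i|\le\Lambda r_i^\beta,$$

where $D_i=\log\hat s_{-i}(X_i)-\theta(X_i)$. Given $\mathcal X$, the variable $D_i$ is independent of $\zeta_i$, and $M_i$ has the law of $M$. For $\hat G(t)=N^{-1}\sum_i\mathbf 1\{\log\sigma_i\le t\}$, it follows that

$$\big|\mathbb E[\hat G(t)\mid\mathcal X]-G_k(t)\big|\le\frac CN\sum_ir_i^\beta .$$

*Variance.* Let $V_i=\mathbf 1\{\log\sigma_i\le t\}-\mathbf 1\{\log\zeta_i\le t\}$. By (S.6),

$$\mathbb E[V_i^2\mid\mathcal X]=\mathbb E\big[\,|H(t+D_i)-H(t)|\ \big|\ \mathcal X\big]\le C(k^{-1/2}+r_i^\beta).$$

Condition on $\mathcal X$ and reveal $\zeta_1,\dots,\zeta_N$ in order. The $j$-th martingale increment of $V_i$ vanishes unless $V_i$ depends on $\zeta_j$. By Stone's lemma, at most $1+C_dk$ of the $V_i$ do. Cauchy–Schwarz and orthogonality of the increments give

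$$\operatorname{Var}\Big(\sum_iV_i\ \Big|\ \mathcal X\Big)\le(1+C_dk)\sum_i\mathbb E[V_i^2\mid\mathcal X].$$

Combining this with the bias bound, uniformly in $t$,

$$\mathbb E(\hat G(t)-G_k(t))^2\le C\Big(\kappa^2+\frac1N+\frac kN(k^{-1/2}+\kappa)\Big)\le C\rho^2. \tag{S.7}$$

*Order statistics.* Let $j\in\{Q-k,Q+k\}$. The assumption on $k$ gives $1\le j\le N$, and $|j/N-\gamma|\le3\rho$. If $|\log\sigma_{(j)}-t_k|>x$ with $x\le1$, then $|\hat G-G_k|\ge cx-3\rho$ at one of the points $t_k\pm x$. By (S.7), this has probability at most $C\rho^2/x^2$ when $x\ge6\rho/c$. Integrating over $x\in[0,1]$ gives

$$\mathbb E\min(1,|\log\sigma_{(j)}-t_k|)\le C\rho .$$

*The test threshold.* Let $\hat s(X)$ and $M_0$ be the means of the scores and of the $\zeta_j$ over the $k$ neighbours of $X$. We have $\hat s_{-i}(X)=\hat s(X)$ for all but at most $k$ indices, so

$$\hat s(X)\,\sigma_{(Q-k)}\le T\le\hat s(X)\,\sigma_{(Q+k)} .$$

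Moreover $|\log\hat s(X)-\theta(X)-\log M_0|\le\Lambda r_0^\beta$. With $T^\circ=e^{t_k+\theta(X)}M_0$, we obtain

$$\mathbb E\min(1,|\log T-\log T^\circ|)\le C\rho. \tag{S.8}$$

The excess of $T^\circ$ is $\xi^\circ=H(t_k+\log M_0)-\gamma$, and (S.8) gives $\mathbb E|\xi-\xi^\circ|\le C\rho$. The variable $M_0$ is independent of $X$ and has the law of $M$. So $\mathbb E[\xi^\circ\mid X]=0$ and $\mathbb E|\xi^\circ|=c_k$, which proves the proposition. ∎

## S.5 Proof of the Minimax Rate

*Upper bound.* For $k=\lceil N^{2\beta/(2\beta+d)}\rceil$ we have $k\le2N^{2/3}$, so $k^{1/4}N^{-1/2}\le Ck^{-1/2}$. Proposition 4 gives $\Delta\le CN^{-\beta/(2\beta+d)}$. The middle inequality of Theorem 5 follows from $\delta_X+\delta_S\le2\Delta$.

*Lower bound.* We use Assouad's method [21] to find a model with large $\Delta$ and small MI, and then apply Theorem 2.

Divide $[0,1]^d$ into cubes of side $h=1/\lceil N^{1/(2\beta+d)}\rceil$. Let $\psi_j(x)$ be the smaller of 1 and $4/h$ times the distance from $x$ to the complement of cube $j$. It equals 1 on the concentric cube of side $h/2$, which we call the core. For a binary vector $z$, put

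$$\theta_z=a\sum_jz_j\psi_j,\qquad a=c_0h^\beta .$$

If $c_0\le\min(1,\Lambda/4)$, every $\theta_z$ belongs to $\Theta$. Comparison with the law of $\zeta$ shows that each of these models has $\mathrm{MI}(X,s)\le Ca^2$.

Let $z^0$ and $z^1$ differ only at $j$, with $z^0_j=0$ and $z^1_j=1$. The divergence of the calibration law under $z^1$ from that under $z^0$ is at most $CNh^da^2\le Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$.

For every $t\in[0,\infty]$, one of $\log t$ and $\log t-a$ is at distance at least $a/2$ from $H^{-1}(\gamma)$. Hence

$$|H(\log t)-\gamma|+|H(\log t-a)-\gamma|\ge ca .$$

At each input in core $j$, the expected values of $|\xi|$ under the two models therefore sum to at least $ca/2$. Average over $z$ and integrate over the cores, whose total volume is $2^{-d}$. This shows that, for any predictor, some $\theta_z$ has $\Delta\ge c_1a$.

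For that model, let $\varepsilon=\delta_X+\delta_S$, which is positive by Proposition 1. Apply (2) with $I=Ca^2$, and use $\log(1+Y)\ge Y/(1+Y)$:

$$c_1a\le2\varepsilon+13I+13\,\varepsilon^{1/2}I^{1/4}\le2\varepsilon+Ca^2+C\sqrt{\varepsilon a}.$$

For large $N$, the term $Ca^2$ is at most $c_1a/2$. This forces $\varepsilon\ge ca$, and $a$ has order $N^{-\beta/(2\beta+d)}$. ∎

## S.6 Computations for Laplace Errors

Here $\log M$ has a bounded density, so (S.8) implies that $\mathbb P(\mathbf 1\{T\in A\}\ne\mathbf 1\{T^\circ\in A\})\to0$ uniformly over intervals $A$. All three errors of $T$ therefore converge to those of $T^\circ$.

Put $q_k=k(\alpha^{-1/k}-1)$. Exponential tilting of the Gamma law gives, for bounded $g$,

$$\mathbb E[e^{-q_kM}g(M)]=\alpha\,\mathbb E\,g(\alpha^{1/k}M).$$

Taking $g=1$ shows that $e^{t_k}=q_k$, so $\xi^\circ=\alpha-e^{-q_kM}$. Applying the formula conditionally on $X$ gives

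$$\mathbb E[\xi^\circ\mathbf 1\{T^\circ\ge t\}]=\alpha\,\mathbb P(t\le T^\circ<\alpha^{-1/k}t).$$

The error on any interval of sizes is a difference of two such nonnegative terms, so half-lines achieve the supremum. This proves the first formula in (6). The excess $\xi^\circ$ is centred and increasing in $M$, so $\mathbb E|\xi^\circ|=2\sup_t\mathbb E[\xi^\circ\mathbf 1\{M\ge t\}]$. This proves the second.

For $k=10$ and $\alpha=0.05$, the last supremum is attained at $t=\log(20)/q_{10}\approx0.858$. This gives $\Delta\approx0.1\,\mathbb P(0.858\le M<1.157)\approx0.036$. The realized miscoverage exceeds $0.1$ when $M<\log(10)/q_{10}\approx0.659$, which has probability about $0.13$.

If $\theta(X)$ is uniform on an interval of length $R$, the density of $\log T^\circ$ is at most $1/R$. This gives the first bound in (7). The MI equals the differential entropy of $\theta(X)+\log\zeta$ minus that of $\log\zeta$. The former is at most $\frac12\log\big(2\pi e(R^2/12+\pi^2/6)\big)$, which gives the second bound.

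Finally, the density of $\log M$ is proportional to $\exp(kz-ke^z)$, which is strictly log-concave. For nonconstant $\theta(X)$, the law of $\theta(X)$ given $T^\circ=t$ thus increases strictly with $t$ in the likelihood-ratio order. It follows that $\mathbb P(s\le x\mid T^\circ=t)$ is strictly decreasing in $t$ for each $x>0$. The score quantiles increase strictly from each size bin to the next, so $\tau_{\rm SQI}=1$. ∎
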